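# Preference-based optimization from pooled noisy comparisons: the impossible, exponential and polynomial regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison of two random outcomes reveals which one was better, but not which decision is better on average. We determine, up to logarithmic factors, how many evaluations a comparison must pool for a learner to find an $\varepsilon$-stationary point of the expected cost. Under smoothness and bounded variance, there are two thresholds for the pool size $n$. Below order $\varepsilon^{-2/3}$, no number of comparisons suffices. Above order $\varepsilon^{-4/3}$, polynomially many suffice. Between them, the optimal number is $\exp(\tilde\Theta(\varepsilon^{-4/3}/n))$. The upper bound extrapolates from small pools to large ones, using a distribution-free inequality for polynomials in a convolution operator. The lower bound holds for all adaptive randomized algorithms.

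## 1. Introduction

A person who tries two controllers or two recommendation policies can often say which trial went better without being able to score either. Learning from such judgments is central to dueling bandits (Yue and Joachims, 2009) and to reinforcement learning from human feedback (Christiano et al., 2017). When outcomes are random, the judgment concerns two realized costs, whereas the designer wants a small expected cost. These criteria can disagree, because a decision that wins most comparisons may occasionally lose heavily.

For deterministic smooth costs, comparisons suffice to reach a stationary point (Tang et al., 2024). If both decisions share a random sample and the answer passes through a smooth link function, a fixed multiple of the gradient is identifiable. It can then be made smaller than $\varepsilon$ with $\mathcal O(d^2\varepsilon^{-6})$ comparisons (Chen et al., 2026). For exact comparisons of random costs, however, the minimizer can be unidentifiable (Saha et al., 2021; Chen et al., 2026). Our starting point is the model of Wang et al. (2025), where the two costs are evaluated on independent samples and the noise may depend on the decision. Their bound on the average gradient norm contains the noise levels $\sigma+\sigma_f$ as an additive term that does not vanish.

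A natural remedy is to compare the totals of $n$ evaluations. Zhang and Ying (2025) do so for policy optimization with an unknown link and bound the residual gradient norm by $\tilde{\mathcal O}(\sqrt d\,n^{-1/4})$. They also note that a human evaluator can aggregate only a limited number of outcomes. Building on Boucherouite et al. (2024), Chayti et al. (2025) reach accuracy $\varepsilon$ with $n=\mathcal O(d^2\varepsilon^{-4})$, and with $n=\mathcal O(\varepsilon^{-2})$ if both sides share their samples. These are sufficient conditions. They leave open how large a pool is necessary, and whether more comparisons can compensate for a smaller pool.

We answer both questions under the assumptions of Wang et al. (2025). The learner may choose any pool size up to $n$ and, unlike in the methods above, may vary the decision within a pool. For fixed problem constants and small $\varepsilon$, the answer is as follows, with thresholds stated up to logarithmic factors.

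| Largest pool size | Optimal number of comparisons |
|---|---|
| $n\lesssim\varepsilon^{-2/3}$ | no finite number suffices |
| $\varepsilon^{-2/3}\lesssim n\lesssim\varepsilon^{-4/3}$ | $\exp(\tilde\Theta(\varepsilon^{-4/3}/n))$ |
| $n\gtrsim\varepsilon^{-4/3}$ | $\mathcal O(d^2\varepsilon^{-6})$ |

The dimension enters the thresholds only through a logarithm. Both lie below the size $\varepsilon^{-2}$ at which an average of stochastic gradients becomes $\varepsilon$-accurate, so the analysis cannot rest on concentration of the pooled cost.

Section 2 specifies the model. Section 3 gives the algorithm, its analysis and the lower bound. Section 4 works through an example, and Section 5 concludes.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $*$ for convolution, and $\|\cdot\|_{\rm TV}$ for the total variation norm of a signed measure. For a polynomial $p$, let $\|p\|_\infty=\max_{[-1,1]}|p|$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change between occurrences. A tilde on $\mathcal O$ or $\Theta$ hides logarithmic factors.

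## 2. Problem statement

Let $f:\mathbb R^d\times\Xi\to\mathbb R$ be measurable and let $F(x)=\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)]$. The learner starts at a point $x_0$ with $F(x_0)-\inf F\le\Delta$.

**Assumption 1.** Each $f(\cdot,\xi)$ is twice continuously differentiable, with $\|\nabla^2f(x,\xi)\|\le L$.

**Assumption 2.** For every $x\in\mathbb R^d$,
$$
\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2,\qquad \operatorname{Var}f(x,\xi)\le\sigma_f^2 .
$$

In particular, $\nabla F=\mathbb E\nabla f$ is $L$-Lipschitz.

In a *comparison of size $k$*, the learner chooses $y_1,\dots,y_k,y_1',\dots,y_k'\in\mathbb R^d$ and observes only
$$
\operatorname{sgn}\Big(\sum_{i=1}^k f(y_i,\xi_i)-\sum_{i=1}^k f(y_i',\zeta_i)\Big).\tag{1}
$$
All $\xi_i,\zeta_i\sim\mathcal D$ are fresh and independent. A tie is answered by a fair coin, so we use $\operatorname{sgn}(0)=0$ when computing means. Size one is the oracle of Wang et al. (2025).

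The learner knows $d$ and the positive constants $L,\sigma,\sigma_f,\Delta$, and may be randomized and adaptive. Let $\mathcal Q(n,\varepsilon)$ be the smallest budget of comparisons of size at most $n$ with which some algorithm returns $\hat x$ satisfying
$$
\mathbb E\|\nabla F(\hat x)\|\le\varepsilon\tag{2}
$$
on every instance. Set $\mathcal Q(n,\varepsilon)=\infty$ if no budget suffices. We characterize $\mathcal Q$ in terms of
$$
N_\varepsilon=\max\Big\{1,\ \min\Big\{\frac{\sigma^2}{\varepsilon^2},\Big(\frac{L\sigma_f}{\varepsilon^2}\Big)^{2/3}\Big\}\Big\},\qquad
\kappa=1+\frac{64\sqrt d\,L\sigma_f}{\varepsilon^2},\qquad \ell=1+\log\kappa .
$$
Note that $N_\varepsilon\le\kappa$.

## 3. Main results

### 3.1 Algorithm

Fix $x$ and the smoothing parameter $\delta=\varepsilon/(64L\sqrt d)$. We use Gaussian perturbations (Nesterov and Spokoiny, 2017), with a separate one for every evaluation. For independent $u_i,u_i'\sim\mathcal N(0,I_d)$, put
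$$
Y_i=f(x+\delta u_i,\xi_i),\qquad Y_i'=f(x+\delta u_i',\zeta_i),
$$
$$
D_k=\sum_{i=1}^k(Y_i-Y_i'),\qquad V_k=\mathbb E[u_1\operatorname{sgn}D_k].
$$

We will show that $V_N$ is close to a positive multiple of $\nabla F(x)$ whenever $N\ge N_0:=\lceil C_0\ell N_\varepsilon\rceil$. If $n<N_0$, we approximate such a $V_N$ by a linear combination of $V_k$ with $k\le n$.

To define this combination, set $m=N_0$ and $K=M=0$ if $n\ge N_0$. Otherwise, set
$$
K=\Big\lceil\frac{C_1\ell N_0}{n}\Big\rceil,\qquad m=\Big\lfloor\frac n{K+1}\Big\rfloor,\qquad M=\Big\lceil\frac{N_0}m\Big\rceil .\tag{3}
$$
Let $X$ be a sum of $M$ independent fair signs and let $\mathcal T_j$ be the $j$th Chebyshev polynomial. Define
$$
p(s)=\mathbb E\big[\mathcal T_{|X|}(s)\mathbf 1\{|X|\le K\}\big]=\sum_{j=0}^Kc_js^j,\qquad \Lambda=\sum_j|c_j|.
$$
This is the classical approximation of a monomial (Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014). For $M\ge1$,
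$$
\|p-s^M\|_\infty\le2e^{-K^2/(2M)},\qquad \Lambda\le3^K.\tag{4}
$$
The first bound follows from $\cos^M\theta=\mathbb E\cos(X\theta)$ and Hoeffding's inequality. The second follows from $\mathcal T_{j+1}=2s\mathcal T_j-\mathcal T_{j-1}$. For $M=0$, we have $p=1$ and $\Lambda=1$.

Finally, select
$$
\eta=\frac{\varepsilon}{4L},\qquad T=\Big\lceil\frac{32L\Delta}{\varepsilon^2}\Big\rceil,\qquad B=\big\lceil(16\pi)^2d\kappa^2\Lambda^2(M+1)\big\rceil .
$$

**Algorithm 1 (Extrapolated comparison descent).** For $t=0,\dots,T-1$:

1. Repeat the following $B$ times independently at $x=x_t$.
   - Draw $j$ with probability $|c_j|/\Lambda$ and set $k=m(j+1)$.
   - Draw $u_i,u_i'$ for $i\le k$, and query (1) at $y_i=x+\delta u_i$, $y_i'=x+\delta u_i'$. Call the answer $o$.
   - Record the vector $\Lambda\operatorname{sgn}(c_j)\,o\,k^{-1}\sum_{i\le k}u_i$.
2. Let $g_t$ be the average of the recorded vectors.
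3. Set $x_{t+1}=x_t-\eta g_t/\|g_t\|$, with $0/0=0$.

Return a uniformly chosen point among $x_0,\dots,x_{T-1}$.

### 3.2 Convergence analysis

Write $G_t=\mathbb E\|\nabla F(x_t)\|$.

**Theorem 1.** *There are absolute constants $C_0,C_1,C$ with the following property. Under Assumptions 1 and 2, if $n\ge C\ell\sqrt{N_\varepsilon}$, then Algorithm 1 uses only comparisons of size at most $n$ and satisfies $\frac1T\sum_{t<T}G_t\le\varepsilon$. Moreover,*
$$
\mathcal Q(n,\varepsilon)\le BT\le C\,d\kappa^2\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\exp\Big(\frac{C\ell^2N_\varepsilon}{n}\Big).
$$
*If $n\ge C\ell N_\varepsilon$, the exponential factor can be omitted.*

The proof uses three lemmas. The first limits how much gradient noise can be carried by rare events. It is an interpolation argument of Landau type, and it produces the exponent $4/3$. Put $\alpha=10^{-4}/N_\varepsilon$.

**Lemma 1.** *Let $y$ be a random point independent of $\xi$, let $\mathbf e$ be a unit vector, and let $Z=\langle\nabla f(y,\xi)-\nabla F(y),\mathbf e\rangle$. Every random variable $W\in[0,2]$ with mean $r$ satisfies*
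$$
\mathbb E[|Z|W]\le\frac{\varepsilon}{64}\max\{1,r/\alpha\}.
$$

*Proof.* Assume $r>0$, and put $\tau=\sqrt{L\sigma_f}$ and $\tilde f=f-F$. The gradient of $\tilde f(\cdot,\xi)$ is $2L$-Lipschitz, so
$$
|\tilde f(y+b\mathbf e,\xi)-\tilde f(y,\xi)-bZ|\le Lb^2 .
$$
Take $b=s/(2L)$ with $s>0$. On $\{|Z|>s\}$, the increment of $\tilde f$ exceeds $s^2/(4L)$ in absolute value. Its second moment is at most $4\sigma_f^2$, so $\mathbb P(|Z|>s)\le64\tau^4/s^4$. Choosing $s=4\tau r^{-1/4}$ gives
$$
\mathbb E[|Z|W]\le sr+2\,\mathbb E(|Z|-s)_+\le sr+\frac{128\tau^4}{3s^3}\le5\tau r^{3/4}.
$$
The Cauchy–Schwarz inequality also gives the bound $\sigma\sqrt{2r}$.

Let $\omega(r)$ be the smaller of the two bounds. The definition of $N_\varepsilon$ yields $\omega(\alpha)\le\varepsilon/64$. The claim follows because $\omega(r)$ increases and $\omega(r)/r$ decreases. ∎

The second lemma identifies the mean direction of a large pool. Its proof uses the fact that the two sides of the comparison have the same law, which makes the characteristic function of $D_k$ nonnegative.

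**Lemma 2.** *Let $C_0$ be sufficiently large and $N\ge N_0$. Fix $x$, and put $g=\nabla F(x)$ and $\gamma=\varepsilon+\|g\|$. There is a scalar $w>0$ such that*
$$
\|V_N-wg\|\le\frac{w\gamma}{16},\qquad w\gamma\ge\frac1{\pi\kappa\sqrt N}.
$$

*Proof.* Set $\lambda=\delta\gamma/64$ and define
$$
\psi(t)=|\mathbb Ee^{itY_1}|^2,\qquad h(t)=\psi(t)^{N-1}e^{-\lambda^2t^2/2},\qquad I=\int_{\mathbb R}h(t)\,dt,\qquad w=\frac{\delta I}{\pi}.
$$

We first bound $w$ from below. By Assumption 2 and the Gaussian Poincaré inequality,
$$
\operatorname{Var}Y_1\le\sigma_f^2+\delta^2\,\mathbb E\|\nabla F(x+\delta u_1)\|^2\le\sigma_f^2+\delta^2\gamma^2\le(\kappa\delta\gamma)^2,
$$
where the last step uses $\kappa=1+\sigma_f/(\delta\varepsilon)$. Since $\psi(t)=\mathbb E\cos(tD_1)\ge1-t^2\operatorname{Var}Y_1$, we have $h(t)\ge(1-N(\kappa\delta\gamma t)^2)_+$. Therefore
$$
I\ge\frac1{\sqrt N\kappa\delta\gamma},\tag{5}
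$$
which is the second claim.

Next, replace the sign by $S(a)=2\Phi(a/\lambda)-1$, where $\Phi$ is the standard normal distribution function. We have
$$
|\operatorname{sgn}a-S(a)|\le e^{-a^2/(2\lambda^2)}=\lambda\sqrt{\pi/2}\,S'(a),\qquad S'(a)=\frac1\pi\int e^{ita-\lambda^2t^2/2}\,dt .
$$
The variable $D_N-D_1$ is independent of the first pair of evaluations and has characteristic function $\psi^{N-1}$. Thus, for every real $a$,
$$
\mathbb E\,S'(a+D_N-D_1)=\frac1\pi\int\cos(ta)h(t)\,dt\le\frac I\pi .\tag{6}
$$
Fix a unit vector $\mathbf e$. Conditioning on the first pair and using $\mathbb E|\langle u_1,\mathbf e\rangle|=\sqrt{2/\pi}$, we obtain
$$
\big|\langle V_N,\mathbf e\rangle-\mathbb E[\langle u_1,\mathbf e\rangle S(D_N)]\big|\le\frac{\lambda I}\pi=\frac{w\gamma}{64}.\tag{7}
$$

Put $y=x+\delta u_1$. Gaussian integration by parts in $u_1$, followed by (6), gives
$$
\mathbb E[\langle u_1,\mathbf e\rangle S(D_N)]=\frac\delta\pi\int b(t)h(t)\,dt,\qquad b(t)=\mathbb E\big[\langle\nabla f(y,\xi_1),\mathbf e\rangle\cos(tD_1)\big].\tag{8}
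$$
Decompose the directional derivative as
$$
\langle\nabla f(y,\xi_1),\mathbf e\rangle=\langle g,\mathbf e\rangle+\langle\nabla F(y)-g,\mathbf e\rangle+Z.
$$
The middle term has absolute mean at most $L\delta\sqrt d=\varepsilon/64$. Since $\mathbb EZ=0$, we have $\mathbb E[Z\cos(tD_1)]=-\mathbb E[ZW]$ for $W=1-\cos(tD_1)$, whose mean is $r(t)=1-\psi(t)\in[0,1]$. Lemma 1 gives
$$
|b(t)-\langle g,\mathbf e\rangle|\le r(t)\|g\|+\frac\varepsilon{64}+\frac\varepsilon{64}\max\{1,r(t)/\alpha\}.
$$

The right-hand side is at most $\gamma/32$ where $r(t)\le\alpha$. Elsewhere it is at most $\gamma/\alpha$, and there $\psi(t)^{N-1}\le e^{-\alpha(N-1)}$. Combining (7) and (8),
$$
\frac{|\langle V_N-wg,\mathbf e\rangle|}{w\gamma}\le\frac1{64}+\frac1{32}+\frac{\sqrt{2\pi}\,e^{-\alpha(N-1)}}{\alpha\lambda I}.
$$
By (5), $\lambda I\ge1/(64\kappa\sqrt N)$. Also, $\sqrt{\alpha N}\le e^{\alpha N/2}$ and $1/\alpha\le10^4\kappa$. The last term is therefore at most $C\kappa^{5/2}e^{-\alpha N/2}$, which is below $1/64$ for large $C_0$. Taking the supremum over $\mathbf e$ completes the proof. ∎

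To pass from size $N$ to smaller sizes, we need to transfer (4) from characteristic functions to signs. Fourier inversion does not do this directly, because the kernel $1/t$ is not integrable and the noise may have structure at arbitrarily many scales. The next lemma gives the transfer without any regularity of the law.

For a finite signed measure $\nu$ on $\mathbb R$, define
$$
\|\nu\|_*=\sup_{a\in\mathbb R}\Big|\int\operatorname{sgn}(a+s)\,\nu(ds)\Big|.
$$
This is a version of the Kolmogorov norm. It satisfies $\|\nu\|_*\le\|\nu\|_{\rm TV}$ and $\|\nu*\nu'\|_*\le\|\nu\|_*\|\nu'\|_{\rm TV}$. A polynomial is applied to a measure by reading powers as convolution powers. Distribution-free Kolmogorov bounds for convolution powers are classical (Arak and Zaitsev, 1988), but we have not found the following bound for arbitrary polynomials.

**Lemma 3.** *For every symmetric probability measure $\nu$ on $\mathbb R$ and every real polynomial $P$ of degree at most $k$, where $k\ge1$,*
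$$
\|P(\nu)\|_*\le Ck^4\log(k+2)\,\|P\|_\infty .
$$

*Proof.* We first treat a measure $\nu$ that assigns mass $1/(2H)$ to each of $\pm s_1,\dots,\pm s_H$, with repetitions allowed. Expand
$$
P\Big(\frac1H\sum_{j=1}^H\cos t_j\Big)=\sum_{v\in\mathbb Z^H,\ \|v\|_1\le k}b_ve^{i\langle v,t\rangle}.
$$
For fixed $a$, the quantity to bound is $\sum_vb_v\operatorname{sgn}(a+\langle v,s\rangle)$.

We replace $(a,s)$ by integers without changing any of these signs, as in the weight bound for threshold functions of Muroga et al. (1961). For each $v$ with $\|v\|_1\le k$, require $a'+\langle v,s'\rangle$ to be at least $1$, equal to $0$, or at most $-1$, according to the original sign. A multiple of $(a,s)$ satisfies this system. The constraints have full rank, so the feasible polyhedron has a vertex.

By Cramer's rule, a positive multiple of that vertex has integer coordinates. Up to sign, these are determinants of order $H+1$ whose rows have $1$-norm at most $k+2$. We thus obtain integers $(a',s')$ with the same signs and
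$$
|a'+\langle v,s'\rangle|\le R:=(k+2)^{H+2}.
$$

Let $\chi(t)=\sum_{|j|\le R}\operatorname{sgn}(j)e^{-ijt}$. On $[-\pi,\pi]$, we have $|\chi(t)|\le2\min\{R,\pi/|t|\}$. Moreover,
$$
\sum_vb_v\operatorname{sgn}(a'+\langle v,s'\rangle)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(t)e^{ia't}P\Big(\frac1H\sum_j\cos(s_j't)\Big)dt .
$$
Consequently,
$$
\|P(\nu)\|_*\le2(1+\log R)\|P\|_\infty\le CH\log(k+2)\|P\|_\infty .\tag{9}
$$

For the general case, let $A$ be the supremum of $\|P(\nu)\|_*$ over all symmetric probability measures $\nu$ and all $P$ of degree at most $k$ with $\|P\|_\infty\le1$. It is finite, since the coefficients of such polynomials are bounded in terms of $k$.

Fix such a pair $(\nu,P)$. Draw $s_1,\dots,s_H$ independently from $\nu$, let $\nu_i$ be the uniform law on $\pm s_i$, and put $\hat\nu=H^{-1}\sum_i\nu_i$. Expectations of random measures are taken setwise, so $\mathbb E\nu_i=\nu$. Taylor's formula in the commutative convolution algebra gives
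$$
\mathbb E\,P(\hat\nu)=P(\nu)+\sum_{j=2}^k\frac1{j!}P^{(j)}(\nu)*\mathbb E\big[(\hat\nu-\nu)^{*j}\big].\tag{10}
$$

Expand $(\hat\nu-\nu)^{*j}$ as an average over $H^j$ index tuples. A tuple in which some index occurs exactly once contributes zero in expectation. Every other tuple induces a partition of $\{1,\dots,j\}$ into at most $j/2$ blocks. There are at most $j!H^{j/2}$ such tuples, and each term has total variation at most $2^j$. Hence
$$
\big\|\mathbb E[(\hat\nu-\nu)^{*j}]\big\|_{\rm TV}\le j!\,(2/\sqrt H)^j .
$$
Markov's inequality for polynomials, $\|P'\|_\infty\le k^2\|P\|_\infty$, gives $\|P^{(j)}(\nu)\|_*\le Ak^{2j}$. Applying (9) to $\hat\nu$ in (10) and taking the supremum yields
$$
A\le CH\log(k+2)+A\sum_{j\ge2}\Big(\frac{2k^2}{\sqrt H}\Big)^j .
$$
For $H=16k^4$, the series equals $1/2$, and the claim follows. ∎

*Proof of Theorem 1.* Put $N=m(M+1)$. If $n\ge N_0$, every query has size $N=N_0$.

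If $n<N_0$, take $C_1\ge1$. The hypothesis on $n$, with $C$ large in terms of $C_0$ and $C_1$, gives $K+1\le3C_1\ell N_0/n\le n$. Hence $m\ge1$, and every query has size at most $m(K+1)\le n$. Since $m\ge n/(4K)$, (3) also gives
$$
M\le\frac{8KN_0}n\le8K^2,\qquad \frac{K^2}{2M}\ge\frac{C_1\ell}{16},\qquad N_0\le N\le3N_0 .\tag{11}
$$

Condition on $x_t=x$, and take $g,\gamma,w$ from Lemma 2. By exchangeability of the evaluations within a pool,
$$
\mathbb Eg_t=\sum_jc_jV_{m(j+1)}.
$$
This equals $V_N$ if $n\ge N_0$. Otherwise, let $\nu$ be the law of $D_m$, which is symmetric. Separating the first $m$ pairs from the rest, we have for every $j\ge0$
$$
V_{m(j+1)}=\mathbb E\Big[u_1\int\operatorname{sgn}(D_m+s)\,\nu^{*j}(ds)\Big].
$$
The polynomial $p-s^M$ has degree at most $M$. Testing against unit vectors and using Lemma 3, (4) and (11), we obtain
$$
\|\mathbb Eg_t-V_N\|\le\|p(\nu)-\nu^{*M}\|_*\le CM^5e^{-C_1\ell/16}\le\frac1{16\pi\kappa\sqrt N}\le\frac{w\gamma}{16}.
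$$
The third inequality holds for a sufficiently large absolute $C_1$, because $M\le N_0\le Ce^{2\ell}$ and $\kappa\le e^\ell$.

In both cases, each recorded vector has second moment at most $\Lambda^2d/m$. The choice of $B$ gives
$$
\mathbb E\|g_t-\mathbb Eg_t\|\le\Lambda\sqrt{\frac d{mB}}\le\frac1{16\pi\kappa\sqrt N}\le\frac{w\gamma}{16}.
$$
Together with Lemma 2, these estimates show that $\mathbb E\|g_t/w-g\|\le3\gamma/16$.

Every vector $v$ satisfies $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$. Apply this with $v=g_t/w$, use the smoothness of $F$, and remove the conditioning:
$$
\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\eta\Big(\frac58G_t-\frac38\varepsilon\Big)+\frac{L\eta^2}2 .
$$
Summing over $t$ gives
$$
\frac5{8T}\sum_{t<T}G_t\le\frac{\Delta}{\eta T}+\frac{3\varepsilon}8+\frac{L\eta}2\le\frac{5\varepsilon}8 .
$$

Finally, $\Lambda^2(M+1)=1$ if $n\ge N_0$. Otherwise, $\Lambda^2(M+1)\le9^K(8K^2+1)$ with $K\le C\ell^2N_\varepsilon/n$. This proves the bound on $BT$. ∎

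### 3.3 Lower bound

Both thresholds and the exponent in Theorem 1 are optimal up to powers of $\ell$.

**Theorem 2.** *There is an absolute constant $c\in(0,1)$ such that the following hold in every dimension, provided $L\Delta\ge\varepsilon^2N_\varepsilon$.*

*(a) Let $\mathcal K$ be a nonempty set of sizes with $\sum_{k\in\mathcal K}k\le cN_\varepsilon$. No algorithm that uses only these sizes and halts almost surely satisfies (2) on every instance. In particular, $\mathcal Q(n,\varepsilon)=\infty$ if $n\le c\sqrt{N_\varepsilon}$.*

*(b) If $n\le cN_\varepsilon$, then $\mathcal Q(n,\varepsilon)\ge\exp(cN_\varepsilon/n)$.*

Saha et al. (2021) exploit the fact that exact comparisons do not reveal the scale of a sample function. We use many scales at once. The largest determines $F$, and the smaller ones cancel its effect on comparisons of every permitted size.

The cancellation is encoded by a polynomial. Let $\mathcal P$ be the set of polynomials with coefficients in $\{-1,0,1\}$ and constant term $1$. The following pigeonhole facts are essentially known; see Shmerkin and Solomyak (2006) for (a) and Borwein et al. (1999) for (b). We prove the forms that we need.

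**Lemma 4.** *(a) If $z_1,\dots,z_r\in(0,1)$ have product greater than $1/2$, then $\inf_{P\in\mathcal P}\max_i|P(z_i)|=0$.*

*(b) For all sufficiently small $a>0$, some $P\in\mathcal P$ satisfies $|P|\le e^{-1/(100a)}$ on $[1-a,1]$.*

*Proof.* Consider the $2^H$ polynomials of degree less than $H$ with coefficients in $\{0,1\}$. The difference of two distinct ones has the form $\pm z^lP(z)$, with $l<H$ and $P\in\mathcal P$.

For (a), fix $b\in(0,1)$. The vectors of values at $z_1,\dots,z_r$ lie in $[0,H]^r$. This cube is covered by at most $(2H/b)^r(\prod_iz_i)^{-H}$ boxes with side lengths $bz_i^H$. For large $H$, there are fewer than $2^H$ boxes, so two vectors share one. Their difference gives $|P(z_i)|\le bz_i^{H-l}\le b$ for all $i$.

For (b), take $H=\lfloor1/(120a^2)\rfloor$ and $h=Ha$. For small $a$, we have $h\ge1/(240a)\ge1$. Substitute $z=1-as$ with $s\in[0,1]$. In each of the $2^H$ polynomials, the coefficient of $s^i$ has absolute value at most $Hh^i/i!\le He^h$. The terms with $i\ge8h$ contribute at most $He^{(e-8)h}\le He^{-5h}$.

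There are at most $9h$ remaining coefficients. Divide the range of each into at most $e^{8h}$ intervals of length $He^{-6h}$. The number of resulting cells is at most $e^{72h^2}\le e^{0.6H}<2^H$. Two polynomials therefore share a cell, and on $[1-a,1]$ they differ by at most
$$
9hHe^{-6h}+2He^{-5h}\le6He^{-5h}.
$$
Dividing by $z^l\ge e^{-2h}$ gives $|P|\le6He^{-3h}\le a^{-2}e^{-1/(80a)}\le e^{-1/(100a)}$ for small $a$. ∎

*Proof of Theorem 2.* In both parts $N_\varepsilon\ge1/c$, so $N_\varepsilon$ equals the minimum in its definition. Set
$$
q=\frac{400}{N_\varepsilon}<1,\qquad \Gamma=\frac{12\varepsilon}q,\qquad A=\frac{\Gamma^2}L .
$$

*The instances.* Fix $P(z)=\sum_{j\ge0}\theta_jz^j\in\mathcal P$, a ratio $\rho\in(0,1/4]$ and a phase $\beta\in[0,2\pi)$. Let $\xi=(J,U)$, where $\mathbb P(J=j)=q(1-q)^j$ for $j\ge0$, and $U$ is independent of $J$ and uniform on $[-1,1]$. With $x^{(1)}$ the first coordinate of $x$, define
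$$
f(x,\xi)=A\rho^J\big(U+\theta_J\varphi(x)\big),\qquad \varphi(x)=\sin\big(Lx^{(1)}/\Gamma+\beta\big).\tag{12}
$$
The Hessian has norm at most $L$. Since $\mathbb E\rho^{2J}\le16q/15$,
$$
\mathbb E\|\nabla f\|^2\le2q\Gamma^2\le\varepsilon^2N_\varepsilon\le\sigma^2,\qquad \mathbb Ef^2\le5qA^2\le\frac{\varepsilon^4N_\varepsilon^3}{L^2}\le\sigma_f^2 .
$$
Moreover, $F=qA\,P(\rho(1-q))\,\varphi$, and $P(\rho(1-q))\in[2/3,4/3]$. The oscillation of $F$ is thus at most $8qA/3\le\varepsilon^2N_\varepsilon/L\le\Delta$. Every instance (12) is therefore admissible, and
$$
\|\nabla F(x)\|\ge8\varepsilon\,\big|\cos(Lx^{(1)}/\Gamma+\beta)\big|.\tag{13}
$$

*The mean of one answer.* Fix a query of size $k$. List its points as $y_1,\dots,y_{2k}$, with signs $s_i=\pm1$ indicating their sides, and put $z_k=(1-q)^{2k}$. Let $J_*=\min_iJ_i$. For a nonempty set $E\subseteq\{1,\dots,2k\}$, the probability that $J_*=j$ and that this minimum is attained exactly on $E$ is
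$$
z_k^{\,j}\pi_E,\qquad\text{where }\pi_E=q^{|E|}(1-q)^{2k-|E|}.
$$
On that event, as $\rho\to0$, the answer converges almost surely to
$$
\operatorname{sgn}\Big(\sum_{i\in E}s_iU_i+\theta_j\sum_{i\in E}s_i\varphi(y_i)\Big).
$$
The first sum has a symmetric density and $\theta_j\in\{-1,0,1\}$. The conditional mean is therefore $\theta_jb_E$, where $b_E\in[-1,1]$ does not depend on $j$. Summing over $j$ and $E$ gives
$$
\lim_{\rho\to0}\mathbb E[\text{answer}]=P(z_k)\sum_{E\ne\emptyset}\pi_Eb_E .\tag{14}
$$
Since $\sum_E\pi_E\le1$, this limit has absolute value at most $|P(z_k)|$, whatever the points and the phase.

*Adaptive algorithms.* Consider an algorithm that makes at most $Q$ comparisons, with sizes in $\mathcal K$. Suppose that
$$
Q\max_{k\in\mathcal K}|P(z_k)|\le\frac12 .\tag{15}
$$
Draw $\beta$ uniformly. Define a reference run in which the algorithm receives independent fair coins as answers. Its output is independent of $\beta$. By (13), that output has gradient norm at least $4\varepsilon$ with probability at least $2/3$.

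Couple the true run to the reference run by using the same internal randomness and coupling each answer maximally while the histories agree. The probability of any disagreement is at most half the expected sum of the absolute mean answers to the reference queries. The law of those queries does not depend on $\rho$. By (14), (15) and dominated convergence, this bound has limit at most $1/4$ as $\rho\to0$.

For small $\rho$, the runs therefore disagree with probability less than $1/3$. The true output then has gradient norm at least $4\varepsilon$ with probability at least $1/3$, so (2) fails for some $\beta$.

*Part (a).* For small $c$,
$$
\prod_{k\in\mathcal K}z_k\ge1-2q\sum_{k\in\mathcal K}k>\frac12 .
$$
Lemma 4(a) then gives (15) for every $Q$. The argument also covers algorithms without a deterministic budget. Their reference run is their run on $f\equiv0$, so it halts almost surely. Choose $Q$ so that it has halted within $Q$ comparisons except with probability $1/24$. The coupling argument still applies because $1/4+1/24<1/3$. The final claim of (a) follows from $\sum_{k\le n}k\le n^2$.

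*Part (b).* All $z_k$ with $k\le n$ lie in $[1-a,1]$, where $a=2nq=800n/N_\varepsilon$ is small. By Lemma 4(b), (15) can be met whenever $Q\le\frac12e^{1/(100a)}$. Decreasing $c$ if necessary gives the claim. ∎

**Corollary 1.** *Fix $d,L,\sigma,\sigma_f,\Delta$ and $a\ge0$, and let $n=\lceil\varepsilon^{-a}\rceil$. As $\varepsilon\to0$,*
$$
\mathcal Q(n,\varepsilon)=
\begin{cases}
\infty,& a<2/3,\\
\exp\big(\varepsilon^{\,a-4/3+o(1)}\big),&2/3<a<4/3,\\
\mathcal O(\varepsilon^{-6}),&a>4/3.
\end{cases}
$$

*Proof.* For small $\varepsilon$, we have $N_\varepsilon=(L\sigma_f)^{2/3}\varepsilon^{-4/3}$, $\varepsilon^2N_\varepsilon\le L\Delta$ and $\ell=\mathcal O(\log(1/\varepsilon))$. Apply Theorems 1 and 2. ∎

Taking $\mathcal K=\{1\}$ in Theorem 2(a) shows that some residual error is unavoidable in the model of Wang et al. (2025), for any algorithm. Taking $\mathcal K=\{n\}$ shows that a single fixed size must be at least of order $N_\varepsilon$, however many comparisons are made. The intermediate regime is accessible only by combining different sizes.

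If also $\|\nabla f(x,\xi)-\nabla F(x)\|\le\sigma_\infty$ for all $x$ and $\xi$, both theorems hold with $\sigma_\infty/\varepsilon$ added to the minimum defining $N_\varepsilon$. Indeed, Lemma 1 gains the bound $\mathbb E[|Z|W]\le\sigma_\infty r$, and the gradient noise in (12) is at most $2\Gamma\le\varepsilon N_\varepsilon\le\sigma_\infty$. The two thresholds then become $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$.

## 4. Illustrative example

The cancellation behind Theorem 2 can be seen in closed form. In (12), take $P(z)=1-z-z^2$ and choose $q$ so that $(1-q)^{2n}=(\sqrt5-1)/2$, the positive root of $P$. Compare $k$ evaluations at $y$ with $k$ evaluations at $y'$, where $F(y)>F(y')$.

The sum $\sum_E\pi_Eb_E$ in (14) is positive, since it vanishes when $\varphi(y)=\varphi(y')$ and increases strictly with $\varphi(y)$. As $\rho\to0$, the mean answer therefore has the sign of $P(z_k)$:

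- For $k<n$, the worse decision wins most comparisons.
- For $k=n$, the answer is a fair coin.
- For $k>n$, the better decision wins most comparisons.

Three informative scales thus hide the objective from one size. Lemma 4(a) hides it from all sizes up to $n$, at the price of reducing $q$ from order $1/n$ to order $1/n^2$. This is why the two thresholds are $N_\varepsilon$ and $\sqrt{N_\varepsilon}$.

## 5. Conclusions

We determined how much pooling is needed for comparisons of independent random costs to locate a stationary point of the expected cost. Up to logarithmic factors, the task becomes possible at pool size $\sqrt{N_\varepsilon}$ and takes polynomially many comparisons from size $N_\varepsilon$ onward. In between, the logarithm of the optimal number of comparisons is $\tilde\Theta(N_\varepsilon/n)$.

We have not determined the exact logarithmic factors or the optimal polynomial prefactor. Algorithm 1 is designed to minimize the pool size, and it can use more evaluations in total than methods with large pools. The hard instances are nonconvex and have small oscillation, so structured problems such as linear quadratic control may admit smaller pools.
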